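# Design-Adaptive Quantile Regression: Competing with the Best Kernel, and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a single estimator of a conditional quantile function $q$ on $[0,1]^d$ that competes with the best convolution kernel. With high probability, its uniform error away from the boundary is within a factor $C\exp(5\sqrt{\log n\log A})$ of the infimum of $\|K*q-q\|_\infty+(1+\|K\|_2)/\sqrt n$. The infimum runs over all kernels with $\|K\|_1\le A$, subject only to mild bounds on the support and the gradient. The design need only dominate a multiple of Lebesgue measure, and $q$ need only have a known bound and be Lipschitz in the quantile index.

For every $2\le A\le n$ the factor is unavoidable, up to the constant in its exponent, even with a known kernel and a uniform design. This lower bound uses censored responses when $A<\log^4n$, and bounded conditional densities otherwise. For prescribed linear smoothers on general spaces, the worst-case factor is determined explicitly, up to logarithms and a constant multiple of $A$. Bounds for derivatives follow by smoothing. No efficient algorithm is claimed.

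JEL Classification: C13, C14, C21

KEYWORDS: Quantile regression, derivatives, design adaptivity, oracle inequality, sign tests, minimax lower bounds

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $Y$ is real and $X$ takes values in $\mathbb R^d$. Write $q_\alpha(x)=q(\alpha,x)$ for the $\alpha$-quantile of $Y$ given $X=x$. The subject of this paper is the estimation of $q_\alpha$ and its derivatives, uniformly in $(\alpha,x)$, when the design is unknown and has no smoothness.

Following Fan [1992], an estimator is called design adaptive when its bias is insensitive to the distribution of $X$. Goh [2012] sought the strongest form of this property for conditional quantiles. He proposed smoothing an estimate of $q_\alpha/g$, where $g$ is the design density, so that $g$ cancels and only the bias of a convolution $K*q_\alpha$ remains. Mack and Müller [1989] used a similar device for conditional means. Goh's analysis assumes a scalar covariate and a smooth $g$, and it leaves open the choice of bandwidth and uniformity in $\alpha$.

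A more basic question lies behind that proposal. Each kernel $K$ sets a benchmark in which the design does not appear:

$$\|K*q_\alpha-q_\alpha\|_\infty+\|K\|_2/\sqrt n. \tag{1}$$

Can this benchmark be attained for an arbitrary kernel and an arbitrary design, without being told which kernel to use? The generality of $K$ matters because kernels encode structure. Thin slabs suit single-index models, unions of slabs suit additive models, and sparse-grid kernels suit mixed smoothness.

Three results answer the question. The upper bounds assume that the design is bounded below and that $q$ is bounded and Lipschitz in $\alpha$.

- Theorem 1 gives one estimator that matches (1) in the interior, up to a factor $C\exp(5\sqrt{\log n\log A})$, for all kernels with $\|K\|_1\le A$ that obey the support and gradient bounds in (2). The factor is $n^{o(1)}$ whenever $A=n^{o(1)}$.
- Theorem 2 shows that a factor $\exp(c\sqrt{\log n\log A})$ is necessary, even with a known kernel and a uniform design. For $A<\log^4n$ the least favourable responses are censored. Gaussian mean regression pays no such factor in that setting.
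- Theorem 3 treats one prescribed linear smoother on any space. If its rows have $L^1$ norm at most $A$ and squared $L^2$ norm at most $D$, the worst-case factor is essentially $\min_{m\ge1}D^{1/(2m)}A^{(m-1)/2}$.

Earlier pointwise and uniform theory for nonparametric quantile regression analyses particular approximation schemes. See Chaudhuri [1991] and Guerre and Sabbah [2012] for local polynomials, Belloni et al. [2019] for series, and Cattaneo et al. [2024] for partitioning estimators. Chichignoud and Lederer [2014] and Chichignoud and Loustau [2015] select anisotropic bandwidths for locally constant robust estimators.

The closest predecessors of Theorem 1 concern Gaussian noise. Goldenshluger and Lepski [2009] select from a family of kernels in the white noise model. Their bound involves the maximum of the noise over the family, which they control for finite-dimensional families. Juditsky and Nemirovski [2009] and Ostrovskii et al. [2018] compete with an unknown filter on a grid. Their price is polynomial in the ratio of the $L^2$ norm of the filter to that of a flat window of the same range. For the kernels suited to additive models, this ratio is a power of $n$. Theorem 1 has neither restriction, and I know of no published version of it even for Gaussian errors and a uniform design.

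Several tools are borrowed. Confidence regions based on residual signs appear in Dümbgen and Johns [2004], and the choice of a simplest function from a confidence region in Davies et al. [2009]. Two kernels are compared through their convolution, as in Goldenshluger and Lepski [2009]. Sparse approximation by sampling is due to Maurey [Pisier, 1981] and was applied to convolutions by Croot et al. [2013]. The greedy variant used here is that of Zhang [2002]. The iteration over level sets is modelled on De Giorgi [1957]. Moment matching follows Lepski et al. [1999], Cai and Low [2011] and Wu and Yang [2019]. The new steps are a level-set inequality derived from sign tests, and priors that compound a hidden bias over many levels.

Section 2 defines the estimator, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The appendix contains the regularity conditions and the proofs.

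## 2 The estimator

Put $\rho=(\log n)^{-2}$ and $Q_j=[2j\rho,1-2j\rho]^d$, so that $Q_0$ is the unit cube. Functions on $Q_0$ are extended by zero. For $2\le A\le n$, let $\mathcal K_n(A)$ be the set of all weakly differentiable $K:\mathbb R^d\to\mathbb R$ such that

$$K=0\text{ outside }[-\rho,\rho]^d,\qquad \|K\|_1\le A,\qquad \|\nabla K\|_2\le n^2. \tag{2}$$

No shape, order or bandwidth is specified. For a bounded measurable function $u$, define

$$R_n(u)=\inf_{K\in\mathcal K_n(A)}\Big\{\sup_{[\rho,1-\rho]^d}|K*u-u|+\frac{1+\|K\|_2}{\sqrt n}\Big\}. \tag{3}$$

To interpret (3), imagine that the design were uniform and that $Y=q_\alpha(X)+N(0,1)$. The estimator $n^{-1}\sum_iK(x-X_i)Y_i$ would then have bias $K*q_\alpha-q_\alpha$ and standard deviation of order $\|K\|_2/\sqrt n$. Thus $R_n(q_\alpha)$ measures the error of an oracle that has ideal data and knows the best kernel.

The estimator uses the data only through residual signs. Let $\mathcal D$ consist of the functions $\pm\cos(2\pi\omega\cdot x)$ and $\pm\sin(2\pi\omega\cdot x)$ with $\omega\in\mathbb Z^d$ and $|\omega|_\infty\le n^4$. Let $\mathcal S$ be the indexed family of sets

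$$S=\{x\in Q_j:\ e_1(x)+\dots+e_k(x)>z\}, \tag{4}$$

where $1\le j\le\log n$, $k\ge1$, $e_1,\dots,e_k\in\mathcal D$ and $z\in\{1,\dots,k\}$. Give the set (4) the length $\ell(S)=k\log(4n^2|\mathcal D|)$. Since $n\sum_k k(4n^2)^{-k}\le1/n$,

$$\sum_{S\in\mathcal S}e^{-\ell(S)}\le 1/n. \tag{5}$$

Let $N_S$ be the number of $X_i$ in $S$. Let $\mathcal C_\alpha$ be the set of measurable $u:Q_0\to[-1,1]$ such that, for every $S\in\mathcal S$,

$$\max\Big\{\sum_{i:X_i\in S}\big(1\{Y_i<u(X_i)\}-\alpha\big),\ \sum_{i:X_i\in S}\big(\alpha-1\{Y_i\le u(X_i)\}\big)\Big\}\le\sqrt{N_S\,\ell(S)}. \tag{6}$$

The estimator $\hat q_\alpha$ is any element of $\mathcal C_\alpha$ with

$$R_n(\hat q_\alpha)\le2\inf_{u\in\mathcal C_\alpha}R_n(u),$$

and it is zero if $\mathcal C_\alpha$ is empty. The bounds below hold for all such choices on a single event. The only tuning parameter is $A$.

Given a multi-index $\nu$ and a smooth, compactly supported kernel $W$, the derivative $\partial^\nu q_\alpha$ is estimated by

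$$\hat\theta_\alpha=(\partial^\nu W)*\hat q_\alpha .$$

## 3 Main results

Let $\lambda$ be a probability measure on $Q_0$. It is Lebesgue measure except in the first part of Theorem 3. Let $\mathcal A\subset(0,1)$ be the set of quantile indices of interest. Assumption 1 of Appendix A says that the law of $X$ is at least $c_g\lambda$. Assumption 2 says that $|q_\alpha|\le1$ and that $q(\cdot,x)$ is $\sigma$-Lipschitz at each $\alpha\in\mathcal A$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal C_\alpha$ be defined by (6) from any countable family $\mathcal S$ of measurable subsets of $Q_0$ satisfying (5). With probability at least $1-3/n$, the following hold for every $\alpha\in\mathcal A$.*

1. *$q_\alpha\in\mathcal C_\alpha$.*
2. *Let $u\in\mathcal C_\alpha$, $S\in\mathcal S$ and $\tau>0$. If $u-q_\alpha>\tau$ throughout $S$, or $u-q_\alpha<-\tau$ throughout $S$, then $\tau^2\lambda(S)\le C_0\,\ell(S)/n$, where $C_0=8\sigma^2/c_g$.*

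Proposition 1 rules out a large error of one sign on a large set with a short description. To use it, note that the error $\delta=\hat q_\alpha-q_\alpha$ is nearly reproduced by some kernel $L$. The set $\{\delta>\tau\}$ is then almost a level set of $L*\phi$, where $\phi$ keeps only the values of $\delta$ that exceed $\tau/(8\|L\|_1)$ in modulus. Whatever $L$ is, this convolution is close to a trigonometric polynomial with about $\|L\|_2^2\|\phi\|_2^2/\tau^2$ terms. Each level set of $\delta$ is therefore controlled by a lower one, and iteration gives the following result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $n\ge n_0(d)$ and that $2\le A\le n$. Put $\mathcal X_n=[2/\log n,\,1-2/\log n]^d$. With probability at least $1-3/n$, for every $\alpha\in\mathcal A$,*

$$\sup_{\mathcal X_n}|\hat q_\alpha-q_\alpha|\le C\exp\big(5\sqrt{\log n\,\log A}\big)\,R_n(q_\alpha), \tag{7}$$

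*where $C$ depends only on $d$, $c_g$ and $\sigma$. On the same event, for all $\nu$, $W$ and $x$ with $x-\operatorname{supp}W\subseteq\mathcal X_n$, the difference $|\hat\theta_\alpha(x)-\partial^\nu(W*q_\alpha)(x)|$ is at most $\|\partial^\nu W\|_1$ times the right side of (7).*

For the lower bounds, fix $\alpha\in(0,1)$ and take $d=1$. Let $\mathcal P$ be the set of laws under which $X$ is uniform on $[0,1]$ and Assumption 2 holds with $\mathcal A=\{\alpha\}$ and $\sigma=4/\min(\alpha,1-\alpha)$. Let $\mathcal P_0\subset\mathcal P$ be the set of laws under which each conditional distribution is supported by an interval and has a density between $1/2$ and $3$ there.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $n\ge n_0(\alpha)$ and $2\le A\le n$, there is a kernel $K\in\mathcal K_n(A)$ with $\int K=1$ and $\|K\|_2\le n^{1/4}$ such that every estimator $\check q$ satisfies*

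$$\Pr\Big\{|\check q-q_\alpha(1/2)|\ge n^{-1/4}\exp\big(c\sqrt{\log n\,\log A}\big)\Big\}\ge\frac15$$

*under some law in $\mathcal P$ with $\|K*q_\alpha-q_\alpha\|_\infty\le n^{-1/4}$. If $A\ge\log^4n$, the same assertion holds with $\mathcal P_0$ in place of $\mathcal P$.*

The last result drops translation invariance. Let $(Q_0,\lambda)$ be any probability space. A *smoother of type $(A,D,M)$*, where $A,D\ge1$, is an operator $K\phi(x)=\int K(x,y)\phi(y)\,\lambda(dy)$ with

$$\sup_x\|K(x,\cdot)\|_1\le A,\qquad \sup_x\|K(x,\cdot)\|_2^2\le D,$$

whose row $K(x,\cdot)$ depends on $x$ only through a measurable partition with at most $M$ cells. A smoother on a cube takes this form when $x$ is rounded to a fine grid. Define

$$\Pi(A,D)=\inf_{m=1,2,\dots}D^{1/(2m)}A^{(m-1)/2}.$$

**Theorem 3.**

1. *Suppose that Assumptions 1 and 2 hold, and let $K$ be a smoother of type $(A,D,M)$. There is an estimator $\tilde q_\alpha$, constructed without knowledge of the design, such that with probability at least $1-3/n$, for every $\alpha\in\mathcal A$,*
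$$\sup_{Q_0}|\tilde q_\alpha-q_\alpha|\le C\,\Pi(8A,D)\Big\{\sup_{Q_0}|Kq_\alpha-q_\alpha|+\sqrt{D\log(4nM)/n}\Big\}.$$
*Here $C$ depends only on $c_g$ and $\sigma$.*

2. *Let $n\ge n_0(\alpha)$, $A\ge4$ and $1\le D\le n$. There are a smoother $K$ of type $(A,D,n)$ on $[0,1]$ and a point $x_0$ such that every estimator of $q_\alpha(x_0)$ errs by at least*
$$(\log n)^{-3}\min\big\{1,\ \Pi(A/2,D)\sqrt{D/n}\big\}$$
*with probability at least $1/5$, under some law in $\mathcal P$ with $\|Kq_\alpha-q_\alpha\|_\infty\le\sqrt{D/n}$. For an absolute constant $c_0>0$, the same assertion holds with $\mathcal P_0$ in place of $\mathcal P$ and $c_0A/\log n$ in place of $A/2$, provided that $c_0A/\log n\ge2$.*

**Remark 1.** The laws in Theorem 2 have $R_n(q_\alpha)\le3n^{-1/4}$. Hence no estimator satisfies (7) with a factor $\exp\{o(\sqrt{\log n\log A})\}$. The lower bound allows the estimator to know both the kernel and the design. In the worst case, then, ignorance of both changes only the constant in the exponent.

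**Remark 2.** Take the kernel of Theorem 2, a uniform design and $Y=f(X)+N(0,1)$, where $|f|\le1$ and $\|K*f-f\|_\infty\le n^{-1/4}$. The linear estimator of Section 2 has pointwise root mean squared error at most $2n^{-1/4}$. Over the same convex class of functions, quantile regression is harder by more than any power of $\log n$.

**Remark 3.** For $A>1$, optimising over $m$ gives

$$A^{-1/2}\exp\sqrt{\log A\log D}\ \le\ \Pi(A,D)\ \le\ \exp\sqrt{\log A\log D}.$$

Now let $D$ be a power of $n$, let $M=n$, and let $A=D^a$ with $0<a\le1/2$. As long as the resulting error is below one, Theorem 3 shows that the worst-case factor is $D^{\varphi(a)+o(1)}$ over both $\mathcal P$ and $\mathcal P_0$, where

$$\varphi(a)=\min_{m\ge1}\Big\{\frac1{2m}+\frac{(m-1)a}{2}\Big\}.$$

This exponent has a kink at each $a=1/\{m(m+1)\}$, and $\varphi(a)\sim\sqrt a$ as $a\to0$.

## 4 Examples: Structured quantile functions

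Let $\Delta^r_v$ be the difference operator of order $r$ with step $v\in\mathbb R^d$. Say that a bounded measurable function $f$ on $\mathbb R^d$ has *index* $\gamma$ if one of the following holds for some orthonormal basis $v_1,\dots,v_d$, some integer $r\ge1$ and some constant $H$.

(i) *Anisotropic smoothness.* For some $1\le d_0\le d$, we have $\|\Delta^r_{tv_l}f\|_\infty\le H|t|^{s_l}$ for all $t$ and $l\le d_0$, the function is constant along the other basis vectors, and $\sum_{l\le d_0}1/s_l\le\gamma$.

(ii) *Mixed smoothness.* We have $\|\prod_{l\in I}\Delta^r_{t_lv_l}f\|_\infty\le H\prod_{l\in I}|t_l|^{s}$ for all $I\subseteq\{1,\dots,d\}$ and all $t_l$, and $1/s\le\gamma$.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and take $A=\exp\{(\log\log n)^2\}$. Suppose that $q_\alpha$ agrees on $Q_0$ with a sum of a fixed number of functions of index $\gamma$, each with its own unknown basis. Then, with probability tending to one,*

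$$\sup_{\mathcal X_n}|\hat q_\alpha-q_\alpha|\le n^{-1/(2+\gamma)+o(1)}.$$

*If $q_\alpha$ is also Hölder of order $s>|\nu|$, then a kernel $W$ depending on $(n,s,\gamma)$ gives*

$$|\hat\theta_\alpha-\partial^\nu q_\alpha|\le n^{-(1-|\nu|/s)/(2+\gamma)+o(1)}$$

*uniformly on each compact subset of $(0,1)^d$.*

The same $\hat q_\alpha$ therefore covers anisotropic, additive, interaction, multi-index and mixed-smoothness models, and sums of these. For example, let $q_\alpha$ be a sum of finitely many ridge functions of smoothness $s$, with arbitrary unknown directions. The rate for $\partial^\nu q_\alpha$ is then $n^{-(s-|\nu|)/(2s+1)+o(1)}$. By Stone [1982], this exponent is optimal already for one known direction and Gaussian errors.

## 5 Conclusion

The design-free benchmark (1) can be matched for conditional quantiles simultaneously over the kernels in (2) and over quantile indices, under one-sided conditions on the design and the noise. The necessary and sufficient loss is $\exp\{\Theta(\sqrt{\log n\log A})\}$.

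This loss is a worst case over kernels. For isotropic Hölder classes, local polynomials do better by a subpolynomial factor. Two further limitations remain. The estimator is defined by an exhaustive search, and the final kernel $W$ used for derivatives is not selected from the data.

# Appendix

Appendix A states the conditions and Appendix B proves Proposition 1. The upper bounds are proved in Appendix C, the lower bounds in Appendix D, and Corollary 1 in Appendix E.

## A Regularity conditions

Fix a version of the conditional distribution and put $q(\beta,x)=\inf\{y:\Pr(Y\le y\mid X=x)\ge\beta\}$.

**Assumption 1 (Design).** There is $c_g>0$ such that $\Pr(X\in S)\ge c_g\lambda(S)$ for every measurable $S\subseteq Q_0$.

**Assumption 2 (Conditional quantile functions).** There is $\sigma>4$ such that $\mathcal A\subseteq(2/\sigma,1-2/\sigma)$ and, for all $\alpha\in\mathcal A$ and $x\in Q_0$,

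1. $|q(\alpha,x)|\le1$;
2. $|q(\beta,x)-q(\alpha,x)|\le\sigma|\beta-\alpha|$ whenever $|\beta-\alpha|\le2/\sigma$.

**Remark 4.** Assumption 1 allows unbounded densities, atoms and singular components. Any known bound on $q$ reduces to part 1 of Assumption 2 by rescaling. Part 2 holds for large $\sigma$ if the conditional density is uniformly bounded below in a fixed neighbourhood of the quantile. The response needs no moments and may have atoms. The estimators use neither $c_g$ nor $\sigma$.

## B Proof of Proposition 1

Represent the sample as $Y_i=q(U_i,X_i)$, with $U_i$ independent uniform variables that are independent of the design.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] conditionally on the design. For each $S$, outside an event of probability $2e^{-2\ell(S)}$,

$$\sup_{0\le\beta\le1}\Big|\sum_{i:X_i\in S}\big(1\{U_i\le\beta\}-\beta\big)\Big|\le\sqrt{N_S\ell(S)}. \tag{8}$$

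If $nc_g\lambda(S)\ge8\ell(S)$, Chernoff's inequality gives $N_S\ge nc_g\lambda(S)/2$ outside an event of probability $e^{-\ell(S)}$. By (5), all these bounds hold together with probability at least $1-3/n$.

The inequality $Y_i<q_\alpha(X_i)$ implies $U_i\le\alpha$, which in turn implies $Y_i\le q_\alpha(X_i)$. Part 1 therefore follows from (8).

For part 2 we may assume that $S$ is nonempty, so that $\tau<2$. If $nc_g\lambda(S)<8\ell(S)$, the claim follows from $\tau<\sigma$. Assume the contrary.

Suppose first that $u-q_\alpha>\tau$ on $S$. For $X_i\in S$, the inequality $U_i\le\alpha+\tau/\sigma$ implies $Y_i\le q_\alpha(X_i)+\tau<u(X_i)$. Then (8) and the first bound in (6) give

$$N_S\tau/\sigma\le2\sqrt{N_S\ell(S)}.$$

Suppose next that $u-q_\alpha<-\tau$ on $S$. Then $Y_i\le u(X_i)$ implies $U_i\le\alpha-\tau/\sigma$, and the second bound in (6) gives the same inequality. In both cases $N_S\tau^2\le4\sigma^2\ell(S)$. The lower bound on $N_S$ completes the proof. ∎

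## C Proofs of the upper bounds

Work on the event of Proposition 1, and fix $\alpha\in\mathcal A$.

### C.1 Preliminaries: A level-set inequality

Let $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_m$ be measurable sets, with $m\ge1$. For $x\in Q_1$, let $L\phi(x)=\int L(x,y)\phi(y)\lambda(dy)$. Assume that

$$\|L(x,\cdot)\|_1\le\Lambda,\qquad\|L(x,\cdot)\|_2^2\le D,\qquad\Lambda\ge1,$$

and that $L(x,\cdot)$ vanishes outside $Q_{j-1}$ whenever $x\in Q_j$.

Say that *condition (S)* holds with constants $(\Gamma,\epsilon)$ if the following is true. Whenever $|\phi|\le2$, $\tau\ge\epsilon$, $1\le j\le m$, and $L\phi>3\tau/4$ somewhere on $Q_j$, there is $S\in\mathcal S$ with

$$Q_j\cap\{L\phi>3\tau/4\}\subseteq S\subseteq Q_j\cap\{L\phi>\tau/2\},\qquad \ell(S)\le\Gamma D\|\phi\|_2^2/\tau^2 .$$

**Lemma 1.** *Let $u\in\mathcal C_\alpha$ and $\delta=u-q_\alpha$. Suppose that (S) holds, that $|\delta-L\delta|\le\epsilon/8$ on $Q_1$, and that $\epsilon^2\ge128C_0\Gamma D/n$. Then*

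$$\sup_{Q_m}|\delta|\le\epsilon\max\Big\{1,\ \big(2D\|\delta\|_2^2/\epsilon^2\big)^{1/(2m)}(8\Lambda)^{(m-1)/2}\Big\}.$$

*If $Q_1=Q_0$, then also $\|\delta\|_2^2\le2\epsilon^2$.*

*Proof.* Put $B=8\Lambda$ and

$$V_j(\tau)=\int_{Q_j}\delta^2\,1\{|\delta|>\tau\}\,d\lambda,\qquad \lambda_j(\tau)=\lambda\big(Q_j\cap\{|\delta|>\tau\}\big).$$

For $\tau\ge\epsilon$ and $1\le j\le m$, let $\phi=\delta\,1_{Q_{j-1}}1\{|\delta|>\tau/B\}$. Then $\|\phi\|_2^2=V_{j-1}(\tau/B)$ and

$$|\delta-L\phi|\le\epsilon/8+\Lambda\tau/B\le\tau/4\quad\text{on }Q_j. \tag{9}$$

Suppose that $Q_j\cap\{\delta>\tau\}$ is nonempty. By (9), it is contained in the set $S$ supplied by (S), and $\delta>\tau/4$ throughout $S$. Proposition 1 gives

$$\lambda(S)\le\frac{16C_0\ell(S)}{n\tau^2}\le\frac{\epsilon^2V_{j-1}(\tau/B)}{8\tau^4}.$$

The same argument applies to $-\delta$. Hence $\lambda_j(\tau)\le\epsilon^2V_{j-1}(\tau/B)/(4\tau^4)$. Since $V_{j-1}$ is nonincreasing, for $\tau\ge\epsilon$ we obtain

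$$V_j(\tau)=\tau^2\lambda_j(\tau)+\int_\tau^\infty2s\,\lambda_j(s)\,ds\le\frac{\epsilon^2}{2\tau^2}V_{j-1}(\tau/B). \tag{10}$$

The weaker bound $V_j(\tau)\le(\epsilon/\tau)^2V_{j-1}(\tau/B)$ holds for every $\tau>0$, because for $\tau<\epsilon$ it follows from monotonicity.

Let $x\in Q_m$ and $t=|\delta(x)|\ge\epsilon$. Apply (9) with $\tau=t$ and $j=m$. The Cauchy–Schwarz inequality gives $(3t/4)^2\le DV_{m-1}(t/B)$. Using the weaker bound $m-1$ times,

$$t^2\le2D\,V_{m-1}(t/B)\le2D\,\|\delta\|_2^2\prod_{k=1}^{m-1}\Big(\frac{\epsilon B^k}{t}\Big)^2 .$$

Thus $(t/\epsilon)^{2m}\le2D\|\delta\|_2^2\,\epsilon^{-2}B^{m(m-1)}$, which is the first claim.

If $Q_1=Q_0$, then (10) gives $\|\delta\|_2^2\le\epsilon^2+V_1(\epsilon)\le\epsilon^2+\|\delta\|_2^2/2$. ∎

### C.2 Proof of Theorem 1

The next lemma shows that the single family (4) serves every convolution kernel.

**Lemma 2.** *Let $Q_j$ and $\mathcal S$ be as in Section 2, with $m\le\log n$ and $n\ge n_0(d)$. Let $L$ vanish outside $[-2\rho,2\rho]^d$, with $\|L\|_2^2\le D\le n$ and $\|\nabla L\|_2\le3n^3$. Then convolution with $L$ satisfies (S) with $\Gamma=C(d)\log^2n$ and any $\epsilon\ge n^{-1/2}$.*

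*Proof.* Regard $L$ and $\phi$ as functions on the torus $\mathbb R^d/\mathbb Z^d$. Their convolution $F$ on the torus agrees with $L*\phi$ on $Q_1$. Put $G=\sqrt{2D}\,\|\phi\|_2$. Since $F>3\tau/4$ somewhere and $|\phi|\le2$, we have $\tau\le G\le3\sqrt n$.

Let $F_0$ be the part of the Fourier series of $F$ with $|\omega|_\infty\le n^4$. By Cauchy–Schwarz and Parseval,

$$\sum_\omega|\hat F(\omega)|\le\frac G{\sqrt2},\qquad\|F-F_0\|_\infty\le\frac{\|\nabla L\|_2\|\phi\|_2}{2\pi n^4}\le\frac1n .$$

Since $0\in\mathcal D$, the first bound shows that $F_0/G$ is a convex combination of elements of $\mathcal D$. Draw $e_1,\dots,e_k$ independently according to its weights, where

$$k=\big\lceil512\,(G/\tau)^2\log(4n^{6d})\big\rceil,$$

and set $F_1=(G/k)\sum_le_l$.

Divide the unit cube into cubes of side $n^{-6}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|F_1-F_0|\le\tau/16$ at all their centres. Fix such a draw. Each element of $\mathcal D$ is $2\pi dn^4$-Lipschitz in the maximum norm, so $F_1-F_0$ differs from its value at the nearest centre by at most $2\pi dGn^{-2}\le1/n$. Hence

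$$\|F_1-F\|_\infty\le\tau/16+2/n\le\tau/12 .$$

Because $G/k\le\tau/12$ and $\tau\le G$, there is $z\in\{1,\dots,k\}$ with $7\tau/12\le zG/k\le2\tau/3$. The set $Q_j\cap\{F_1>zG/k\}$ has the form (4) and satisfies both inclusions in (S). Its length is at most $C(d)(G/\tau)^2\log^2n$. ∎

Now write $R=R_n(q_\alpha)\ge n^{-1/2}$ and $\delta=\hat q_\alpha-q_\alpha$. Since $q_\alpha\in\mathcal C_\alpha$, we have $R_n(\hat q_\alpha)\le2R$. Choose $K_1,K_2\in\mathcal K_n(A)$ so that the expression in braces in (3) is at most $2R$ for $(q_\alpha,K_1)$ and at most $3R$ for $(\hat q_\alpha,K_2)$. Put

$$L=K_1+K_2-K_1*K_2 .$$

Identify kernels with their convolution operators. These commute, so

$$\delta-L\delta=(I-K_1)(I-K_2)\hat q_\alpha-(I-K_2)(I-K_1)q_\alpha .$$

Therefore $|\delta-L\delta|\le5(1+A)R\le8AR$ on $Q_1$. The kernel $L$ vanishes outside $[-2\rho,2\rho]^d$, and Young's inequality gives

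$$\|L\|_1\le2A^2,\qquad\|L\|_2\le8AR\sqrt n,\qquad\|\nabla L\|_2\le(2+A)n^2\le3n^3 .$$

Put $E=\sqrt{\log n\log A}$, and note that $A\le e^E$. If $8AR>1$, then $|\delta|\le2\le16e^ER$ and (7) holds.

Otherwise $D=64A^2R^2n$ is at most $n$. Take $\epsilon=C_1AR\log n$, with $C_1=C_1(d,c_g,\sigma)$ so large that Lemmas 1 and 2 apply and $8D/\epsilon^2\le n$. Since $\|\delta\|_2\le2$, for every $m\le\log n$,

$$\sup_{Q_m}|\delta|\le C_1AR\,(\log n)\,n^{1/(2m)}(4A)^{m-1}.$$

Take $m=\lceil\sqrt{\log n/\log A}\rceil$, so that $\mathcal X_n\subseteq Q_m$. Then

$$n^{1/(2m)}\le e^{E/2},\qquad(4A)^{m-1}\le A^{3(m-1)}\le e^{3E},\qquad\log n\le Ce^{E/2}.$$

This proves (7). The claim about derivatives follows from $\hat\theta_\alpha-\partial^\nu(W*q_\alpha)=(\partial^\nu W)*\delta$. ∎

### C.3 Proof of Theorem 3, part 1

Replace the family (4) by the sets

$$S=\Big\{x:\ \sum_{l=1}^k\pm\langle K(x,\cdot),w_l\rangle>5D\Big\},$$

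where $k\ge1$, the signs are arbitrary and $w_1,\dots,w_k$ are rows of $K$. Put $\ell(S)=k\log(4nM)$. Then (5) holds, because $\sum_k(2M)^k(4nM)^{-k}\le1/n$. Let $\tilde q_\alpha$ minimise $\sup|Ku-u|$ over $u\in\mathcal C_\alpha$ to within $1/n$.

To verify (S) for $L=K$ and $Q_j=Q_0$, start from $\zeta=0$. While some row $w$ has $|\langle w,\phi-\zeta\rangle|>\tau/8$, add $\pm\tau w/(8D)$ to $\zeta$, using the sign of that inner product. Each step lowers $\|\phi-\zeta\|_2^2$ by at least $\tau^2/(64D)$. The procedure therefore stops after $k$ steps, where $1\le k\le64D\|\phi\|_2^2/\tau^2$.

At that point $\sup|K\phi-K\zeta|\le\tau/8$. The set $\{K\zeta>5\tau/8\}$ belongs to the family and satisfies both inclusions. Thus (S) holds with $\Gamma=64\log(4nM)$ and any $\epsilon>0$.

For $\delta=\tilde q_\alpha-q_\alpha$ we have $|\delta-K\delta|\le2\sup|Kq_\alpha-q_\alpha|+1/n$. Let $\epsilon$ be a sufficiently large multiple of the expression in braces in the theorem. The two conclusions of Lemma 1 give

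$$\sup|\delta|\le\epsilon\,(4D)^{1/(2m)}(8A)^{(m-1)/2}$$

for every $m\ge1$. Hence $\sup|\delta|\le2\epsilon\,\Pi(8A,D)$. ∎

## D Proofs of the lower bounds

Throughout this appendix, $n$ is large in terms of $\alpha$ alone, and $J=\lceil\log_2n\rceil$.

### D.1 Preliminaries: Matching moments

Two links are used:

$$\text{(a)}\quad\psi(z)=z_+,\qquad\qquad\text{(b)}\quad\psi(z)=(z+z_+)/2 .$$

Both are nondecreasing, 1-Lipschitz and positively homogeneous, with $\psi(1)=1$.

**Lemma 3.**

*(a) Let $0<\eta\le1/2$ and $T=2J^2/\eta$. There are laws $\pi_0$ on $[-T,0]$ and $\pi_1$ on $[-T,0]\cup\{1\}$ that have the same first $J$ moments, with $\pi_1\{1\}=1-\eta$.*

*(b) Let $\psi$ be link (b) and let $T=1$. For an absolute constant $c_0>0$ and $\kappa=c_0/\log n$, there are laws $\pi_\mu$ on $[-1,1]$, indexed by $\mu\in[-1,1]$, that all have the same first $J$ moments and satisfy $\int\psi\,d\pi_\mu=\kappa\mu$.*

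*Proof.* (a) Let $p_J(z)$ be the Chebyshev polynomial of degree $J$ evaluated at $1+2z/T$, and let $z_0,\dots,z_J$ be the points of $[-T,0]$ where $|p_J|=1$. Lagrange interpolation gives weights $l_i$ such that $p(1)=\sum_il_ip(z_i)$ for all polynomials $p$ of degree at most $J$. The point $1$ lies to the right of all nodes, so $l_i$ has the sign of $p_J(z_i)$. Hence

$$\sum_i|l_i|=p_J(1)\le\cosh(2J/\sqrt T)\le e^\eta\le1+2\eta .$$

Since $\sum_il_i=1$, the negative parts $l_i^-$ have a total $s\le\eta$. The measures $\sum_il_i^+\delta_{z_i}$ and $\delta_1+\sum_il_i^-\delta_{z_i}$ both have mass $1+s$, and their first $J$ moments agree. Normalise them and call the first $\pi_0$. The second has mass $1/(1+s)\ge1-\eta$ at $1$. Mixing it with $\pi_0$ gives $\pi_1$.

(b) There are laws $\pi^\pm$ on $[-1,1]$ with the same first $J$ moments and with $\int|z|\,d(\pi^+-\pi^-)\ge c/J$, where $c>0$ is absolute. This is the dual form of Bernstein's theorem on approximating $|z|$; see Lepski et al. [1999] or Cai and Low [2011].

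Let $b\in[-1/2,1]$ be the mean of $\psi$ under $(\pi^++\pi^-)/2$, and choose $z_*\in[-1,1]$ with $\psi(z_*)=-b/2$. The law

$$\frac{1+\mu}6\pi^++\frac{1-\mu}6\pi^-+\frac23\delta_{z_*}$$

has first $J$ moments that do not depend on $\mu$. Since $\psi(z)=(3z+|z|)/4$, it gives $\psi$ the mean $\kappa'\mu$ for some $\kappa'\ge c/(24J)$. Rescaling $\mu$ completes the proof. ∎

Put $a=\min(\alpha,1-\alpha)/2$ and $\chi=a^{-1}(1_{[a,2a]}-1_{[-2a,-a]})$. Let $\mathcal V$ be an ordered set with at most $n$ elements, whose first element is denoted by $o$. Take intervals $I_v\subset[0,1]$ with disjoint interiors, and functions $\theta_v\ge0$ that vanish outside the interior of $I_v$. Assume that

$$T\|\theta_v\|_\infty\le a/2,\qquad n|I_v|\,T^2\|\theta_v\|_\infty^2\le a/32\qquad(v\in\mathcal V). \tag{11}$$

Coefficients $z_v\in[-T,T]$ determine a law of $(X,Y)$ as follows. Put $\vartheta=\sum_vz_v\theta_v$. Let $X$ be uniform on $[0,1]$, let $Z$ have conditional density $1+\vartheta(X)\chi$ on $[-\alpha,1-\alpha]$, and set $Y=\psi(Z)$.

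The conditional density of $Z$ lies in $[1/2,3/2]$, and its distribution function equals $\alpha+z-\vartheta(X)$ for $|z|\le a$. The law therefore belongs to $\mathcal P$, and to $\mathcal P_0$ for link (b). Its conditional quantile is

$$q_\alpha=\psi(\vartheta)=\sum_v\psi(z_v)\,\theta_v. \tag{12}$$

**Lemma 4.** *Consider two priors, with $z_o=0$ under one and $z_o=1$ under the other. Suppose that under both, each later coefficient has a conditional law, given its predecessors, in one fixed family from Lemma 3. Suppose also that both priors give probability at least $1-1/n$ to a set $\mathcal Q$ of laws. Then, for $x_0$ in the interior of $I_o$, every estimator of $q_\alpha(x_0)$ errs by at least $\theta_o(x_0)/2$ with probability at least $1/5$ under some law in $\mathcal Q$.*

*Proof.* We may let the estimator observe the $Z_i$. Condition on the design, and suppose that $I_v$ contains $N$ design points. When $z_v=z$, the corresponding $Z_i$ have joint density

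$$\prod_{i:X_i\in I_v}\{1+z\,\theta_v(X_i)\chi(Z_i)\}=\sum_{k\ge0}z^kG_k$$

with respect to the uniform law. Since $\int\chi=0$ and $\int\chi^2=2/a$, the $G_k$ are orthogonal and

$$\|G_k\|_2^2\le\binom Nk\big(2\|\theta_v\|_\infty^2/a\big)^k.$$

Also $E\binom Nk\le(n|I_v|)^k$, so (11) gives $E\,T^{2k}\|G_k\|_2^2\le16^{-k}$.

Mix the density over two laws on $[-T,T]$ whose first $j\ge0$ moments agree. The total variation distance between the two mixtures is at most $(\sum_{k>j}T^{2k}\|G_k\|_2^2)^{1/2}$. The expectation of this bound over the design is at most $4^{-j}/3$.

Under either prior, let $\mathbb Q_k$ be the law of the sample when the first $k$ coefficients follow the prior and the rest are drawn independently from $\pi_0$. Given the design and the first $k-1$ coefficients, $\mathbb Q_k$ and $\mathbb Q_{k-1}$ are products over the intervals and differ in one factor. Their distance is therefore at most $4^{-J}/3\le1/(3n^2)$.

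The two versions of $\mathbb Q_1$ differ only on $I_o$, so their distance is at most $1/3$, by the case $j=0$. The two prior mixtures are thus within $1/3+2/(3n)\le1/2$ of each other. By (12), the target equals $0$ under one prior and $\theta_o(x_0)$ under the other. Under one of the mixtures, the stated error has probability at least $1/4$. Discarding the laws outside $\mathcal Q$ costs at most $1/n$. ∎

### D.2 Proof of Theorem 2

The classes $\mathcal K_n(A)$ increase with $A$. At the cost of changing $c$, we may therefore assume that $A\le n^{1/200}$. Put

$$B=\sqrt A,\qquad m=\Big\lfloor\tfrac1{20}\sqrt{\log n/\log B}\Big\rfloor\ge1,\qquad P=B^m,\qquad r=\lceil P^{22}\rceil .$$

Then $B\le P$, $2^m\le P^2$, $P^m\le n^{1/400}$ and

$$\log P\ge\tfrac1{40}\sqrt{\log n\log B}. \tag{13}$$

In particular, $P$ eventually exceeds every power of $\log n$, uniformly in $A$.

Let $\mathcal V$ be the family of subsets of $\{1,\dots,r\}$ with at most $m$ elements, listed in order of increasing size, so that $o=\emptyset$. Put $M=(r+1)^{2m+2}$. Then $|\mathcal V|\le M\le P^{92m}\le n^{1/4}$.

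**First step: The priors.** We construct priors and a number $\omega\in[1/P,1]$ with $2B/\omega-1\le A$ such that, with prior probability at least $1-1/n$,

$$\Big|\frac1r\sum_{i\notin v}\psi(z_{v\cup\{i\}})-\omega\,\psi(z_v)\Big|\le3P^{-3}\qquad\text{whenever }|v|<m. \tag{14}$$

*Link (a).* Take $\omega=1$ and $\eta=P^{-5}$, so that $T\le P^6$. Draw $z_v$ from $\pi_1$ if $z_{v'}=1$ for every proper subset $v'$ of $v$, and from $\pi_0$ otherwise. If $z_v\ne1$, the left side of (14) is zero. This settles the prior with $z_\emptyset=0$.

If $z_\emptyset=1$, realise the prior by giving each nonempty set an independent coin that fails with probability $\eta$. Then $z_v=1$ exactly when the coins of all nonempty subsets of $v$ succeed. Fix $v$, and call $i\notin v$ *bad* if the coin of $v'\cup\{i\}$ fails for some $v'\subseteq v$. These events are independent over $i$, and each has probability at most $2^m\eta\le P^{-3}$.

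By Hoeffding's inequality, there are at most $2rP^{-3}$ bad indices, outside an event of probability $\exp(-2rP^{-6})$. If $z_v=1$ and $i$ is not bad, then $z_{v\cup\{i\}}=1$. Since $m/r\le P^{-3}$, a union bound over $v$ gives (14).

*Link (b), when $A\ge\log^4n$.* Take $\omega=\kappa/(4m)$. Then $2/\omega=O(\log^{3/2}n)$, so $2/\omega\le B$ and both requirements on $\omega$ hold. Put $\xi_\emptyset=z_\emptyset$, and define recursively

$$\mu_v=\frac1\kappa\sum_{v'\subsetneq v}\omega^{|v|-|v'|}\xi_{v'},\qquad z_v\sim\pi_{\mu_v},\qquad\xi_v=\psi(z_v)-\kappa\mu_v .$$

By induction, $|\xi_v|\le2$ and $|\mu_v|\le2\{(1+\omega)^m-1\}/\kappa\le1$, so the recursion is well defined. For $v\neq\emptyset$, the $\xi_v$ are martingale differences. Since $\psi(z_v)=\sum_{v'\subseteq v}\omega^{|v|-|v'|}\xi_{v'}$, for $i\notin v$ we have

$$\psi(z_{v\cup\{i\}})=\omega\,\psi(z_v)+\sum_{v'\subseteq v}\omega^{|v|-|v'|}\xi_{v'\cup\{i\}} .$$

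By Azuma's inequality, $|r^{-1}\sum_{i\notin v}\xi_{v'\cup\{i\}}|\le P^{-3}$ for all pairs $v'\subseteq v$, outside an event of probability $2n^2\exp(-rP^{-6}/8)$. Since $(1+\omega)^m\le2$ and $m/r\le P^{-3}$, this gives (14).

**Second step: Placing the intervals.** Choose $s_1,\dots,s_r\in\{1,\dots,M\}$ so that distinct multisets of at most $m+1$ indices give distinct sums. Such a choice exists: there are at most $(r+1)^{m+1}$ multisets, and under a uniform random choice any two of them collide with probability at most $1/M$.

Put $\iota(v)=\sum_{i\in v}s_i$ and

$$\epsilon=n^{-1/4},\qquad\tau_k=\epsilon B^{m-k}/2,\qquad\Delta=n^{-1/2}P^{-15}.$$

For $w\in\mathbb Z$, let $t_w(x)=(1-2|(x-\tfrac12)/\Delta-w|)_+$. Take $\theta_v=\tau_{|v|}t_{\iota(v)}$, and let $I_v$ be its support, an interval of length $\Delta$ in $[0,1]$. Condition (11) holds, because $T\tau_0\le P^7n^{-1/4}$ and $n\Delta T^2\tau_0^2\le1/P$.

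By (12), $q_\alpha=\sum_wy(w)t_w$, where $y(\iota(v))=\tau_{|v|}\psi(z_v)$ and $y=0$ off $\iota(\mathcal V)$. Put $\Lambda=B/\omega\le P^2$ and

$$y^\dagger(w)=\frac\Lambda r\sum_{i=1}^ry(w+s_i).$$

On the event (14), we claim that $\sup|y^\dagger-y|\le\epsilon/2$. There are three cases.

- If $w=\iota(v)$ with $|v|<m$, only indices $i\notin v$ contribute. By (14), $|y^\dagger(w)-y(w)|\le3\tau_0P^{-3}/\omega=o(\epsilon)$.
- If $w=\iota(v)$ with $|v|=m$, then $y^\dagger(w)=0$ and $|y(w)|\le\tau_m=\epsilon/2$.
- If $w\notin\iota(\mathcal V)$, at most one index contributes. Indeed, suppose that $w+s_i=\iota(v)$ and $w+s_{i'}=\iota(v')$ with $i\ne i'$. Then $\iota(v)+s_{i'}=\iota(v')+s_i$, so $i\in v$ and $w=\iota(v\setminus\{i\})$, a contradiction. Hence $|y^\dagger(w)|\le\Lambda\tau_0/r=o(\epsilon)$.

**Third step: The kernel.** Let $W_h(x)=h^{-1}(1-|x|/h)_+$, take $h=\Delta P^{-2}$, and define

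$$K(x)=\frac\Lambda r\sum_{i=1}^rW_h(x+\Delta s_i)-(\Lambda-1)W_\rho(x).$$

Then $\int K=1$ and $\|K\|_1\le2\Lambda-1\le A$. The support lies in $[-\rho,\rho]$, because $\Delta M+h\le\rho$. The narrow bumps are disjoint, so

$$\|K\|_2\le\frac\Lambda{\sqrt{rh}}+\frac\Lambda{\sqrt\rho}\le\frac{n^{1/4}}{\sqrt P}+P^2\log n\le n^{1/4},\qquad\|K'\|_2\le3\Lambda h^{-3/2}\le n .$$

Thus $K\in\mathcal K_n(A)$.

With $q^\dagger=\sum_wy^\dagger(w)t_w$, we have $K*q_\alpha=W_h*q^\dagger-(\Lambda-1)W_\rho*q_\alpha$. The function $q_\alpha$ is $2\tau_0/\Delta$-Lipschitz, and $\|q_\alpha\|_1\le\tau_0|\mathcal V|\Delta$. On the event (14), therefore,

$$\|K*q_\alpha-q_\alpha\|_\infty\le\frac\epsilon2+\frac{2\tau_0h}\Delta+\frac{\Lambda\tau_0|\mathcal V|\Delta}\rho\le\epsilon .$$

Lemma 4 at $x_0=1/2$ gives an error of at least $\tau_0/2=n^{-1/4}P/4$. Together with (13), this proves the theorem. ∎

### D.3 Proof of Theorem 3, part 2

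For $\mathcal P$, use link (a) with $\eta=1/2$, and put $\kappa=1/2$. For $\mathcal P_0$, use link (b). In both cases $\int\psi\,d\pi_\mu=\kappa\mu$. Moreover, $\psi(z)$ is almost surely an admissible index $\mu$, and $|\psi(z)|\le1$. Put

$$B=\kappa A\ge2,\qquad\epsilon=\sqrt{D/n},\qquad G=6(T/\kappa)^2\log n,\qquad P=\frac{\min\{\Pi(B,D),1/\epsilon\}}{\sqrt{8G}} .$$

Note that $G=O(\log^5n)$. Let $m\ge0$ be the least integer with $PB^{-m}\le1$. Set $t_j=PB^{-j}$ for $j<m$, and $t_m=\min(1,P)$. For $j<m$, put

$$A_j=\frac{t_j}{\kappa\,t_{j+1}}\le A,\qquad r_j=\lceil Gt_j^2\rceil\le2Gt_j^2 .$$

Let $\mathcal V$ be the rooted tree of depth $m$ in which each node at level $j$ has $r_j$ children. List its nodes level by level. Give the root an interval of length $1/n$, and give each node at level $j+1$ an interval of length $A_j^2/(Dr_j)\le1/D$.

By the definition of $\Pi$, the number of nodes at level $k\ge1$ is at most

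$$(2G)^kP^{2k}B^{-k(k-1)}\le4^{-k}D .$$

Hence $|\mathcal V|\le n$, and the intervals can be placed disjointly in $[0,1]$. Take them to be open.

For a node $v$ at level $j$, let $\theta_v=\epsilon t_j1_{I_v}$. Then $T\|\theta_v\|_\infty\le T/\sqrt G$ and $n|I_v|T^2\|\theta_v\|_\infty^2\le T^2/(\kappa^2G)$. Both bounds tend to zero, so (11) holds.

For $x\in I_v$, with $v$ at level $j<m$, let $K(x,\cdot)$ be $A_j$ times the uniform density on the union of the intervals of the children of $v$. Let all other rows be zero. Each nonzero row has $L^1$ norm $A_j$ and squared $L^2$ norm $D$, so $K$ is of type $(A,D,n)$.

Given $z_v$, draw the coefficients of the children of $v$ independently from $\pi_{\psi(z_v)}$. For $v$ at level $j<m$, on $I_v$ we have

$$Kq_\alpha-q_\alpha=\frac{\epsilon t_j}\kappa\Big\{\frac1{r_j}\sum_{v'\text{ child of }v}\psi(z_{v'})-\kappa\,\psi(z_v)\Big\}.$$

By Hoeffding's inequality, this exceeds $\epsilon$ in modulus with probability at most $2\exp(-G\kappa^2/2)\le2n^{-3}$. At all other points, $Kq_\alpha=0$ and $|q_\alpha|\le\epsilon$. Thus $\|Kq_\alpha-q_\alpha\|_\infty\le\epsilon$ with prior probability at least $1-1/n$.

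Lemma 4 gives an error of at least

$$\frac{\epsilon P}2=\frac{\min\{1,\epsilon\,\Pi(B,D)\}}{2\sqrt{8G}}\ge(\log n)^{-3}\min\{1,\epsilon\,\Pi(B,D)\}.\qquad∎$$

## E Proof of Corollary 1

Write $q_\alpha=f_1+\dots+f_p$ on $Q_0$. Put $\epsilon=n^{-1/(2+\gamma)}$, so that $\epsilon^{-\gamma}=n\epsilon^2$, and put $\rho'=\rho/(p\sqrt d)$.

Consider one component $f$, with its basis and its order $r$. Let $w$ be a smooth probability density supported in $[-1/r,1/r]$. Let $W_{h,l}$ denote convolution along $v_l$, with bandwidth $h$, by the kernel

$$\sum_{i=1}^r(-1)^{i+1}\binom ri\,i^{-1}w(\cdot/i).$$

Then

$$(I-W_{h,l})f=(-1)^r\int\Delta^r_{-huv_l}f\;w(u)\,du. \tag{15}$$

In case (i), use the kernel $\prod_lW_{h_l,l}$, with $h_l=\rho'\epsilon^{1/s_l}$ for $l\le d_0$ and $h_l=\rho'$ otherwise. By (15) and telescoping, its bias is $O(\epsilon)$. Its $L^1$ norm is bounded, and its squared $L^2$ norm is $O(\rho^{-d}\epsilon^{-\gamma})$.

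In case (ii), put $U_{0,l}=W_{\rho',l}$ and $U_{j,l}=W_{2^{-j}\rho',l}-W_{2^{1-j}\rho',l}$ for $j\ge1$. By (15),

$$\Big\|\prod_lU_{j_l,l}f\Big\|_\infty\le C\,2^{-s(j_1+\dots+j_d)}.$$

These terms sum to $f$, because their partial sums over cubes telescope. Use the sum of the operators $\prod_lU_{j_l,l}$ over $j_1+\dots+j_d\le\log_2\epsilon^{-\gamma}$. It has $O(\log^dn)$ terms, each with bounded $L^1$ norm and squared $L^2$ norm $O(\rho^{-d}\epsilon^{-\gamma})$. Since $s\gamma\ge1$, its bias is $O(\epsilon\log^dn)$.

In both cases all bandwidths are at least $\rho'/n$. Each component $f_k$ therefore has a kernel $K_k$, supported in $[-\rho/p,\rho/p]^d$, with

$$\|K_k*f_k-f_k\|_\infty+\frac{\|K_k\|_2}{\sqrt n}\le\epsilon\log^Cn,\qquad\|K_k\|_1\le\log^Cn,\qquad\|\nabla K_k\|_2\le n^{3/2}\log^Cn .$$

Define $K$ by $I-K=\prod_k(I-K_k)$. By commutativity and Young's inequality, the same bounds hold for $K$ and $\sum_kf_k$, with a larger $C$. Hence $K\in\mathcal K_n(A)$ for large $n$, and $R_n(q_\alpha)\le\epsilon\,n^{o(1)}$. The factor in (7) is $C\exp(5\sqrt{\log n}\,\log\log n)=n^{o(1)}$, which proves the first claim.

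For the second claim, let $W$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$, scaled to bandwidth $h=\epsilon^{1/s}$. On each compact subset of $(0,1)^d$, Taylor's theorem gives $|\partial^\nu(W*q_\alpha)-\partial^\nu q_\alpha|=O(h^{s-|\nu|})$. Also $\|\partial^\nu W\|_1=O(h^{-|\nu|})$. The last part of Theorem 1 bounds the total error by $\epsilon^{1-|\nu|/s}n^{o(1)}$. ∎
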